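# The Frequency Cost of Limited Malleability in Parallel Real-Time Systems with Homogeneous Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often a parallel real-time job must change its number of cores to keep the energy benefit of malleability. The setting is Gang scheduling of implicit-deadline sporadic tasks with concave speedups on $m$ cores that share one frequency. Preemptions and migrations are free, but each job may be resized at most $r$ times. We determine, for large $m$, the worst-case factor by which the frequency must exceed the optimum for unlimited resizing. This factor tends to $4-2\sqrt2\approx1.172$ for $r=0$, and to an explicit constant, about $1.027$, for $r=1$. For every $r\ge2$ it is $1+\Theta(1/\sqrt m)$, with constants independent of $r$. The upper bounds are achieved by deterministic online schedulers. The lower bounds hold even for the mean frequency of offline schedules with dynamic frequency scaling.

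## I. Introduction

Parallel execution lets a multicore system meet its deadlines at a lower frequency, and hence with less energy. Fisher, Goossens, Hettiarachchi and Paolillo [1] compute the lowest feasible frequency for *malleable* jobs, whose number of cores may change at any moment. The schedule that attains it may add a core to a job and remove it again in every unit of time. Such a resize differs from a preemption: an operating system can suspend a gang without the application's help, whereas a resize requires the application to redistribute its work.

In this paper, we give each job a budget of $r$ resizes and study the resulting worst-case frequency ratio $\rho_r(m)$ on $m$ cores. For implicit deadlines, concave speedups and free preemption, there are three regimes.

| Resizes per job | Frequency ratio $\rho_r(m)$ | Extra energy as $m\to\infty$ (cubic power) |
|---|---|---|
| $0$ | $4-2\sqrt2+O(1/m)$ | about 61% |
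| $1$ | $\rho^*+O(1/\sqrt m)$, with $\rho^*\approx1.027$ | about 8% |
| any $r\ge2$ | $1+\Theta(1/\sqrt m)$ | none |

Thus two resizes per job recover the whole benefit of malleability in the limit, whatever the periods and arrival times. No larger budget improves the order of the remaining gap, even if the budget grows with $m$.

## II. Related Work

Collette, Cucu and Goossens [2] introduced the task model, its exact feasibility test and the *canonical schedule*. They also proposed an EDF variant that reduces the total number of allocation changes, at the cost of up to doubling the cores that are shared between tasks. The paper [1] adds frequency selection, shows that a constant frequency is optimal, and leaves rigid and moldable jobs [3] for later study. Goossens and Richard [4] schedule periodic gangs optimally when their widths are given.

Few allocation changes are known to suffice in other settings. Examples are a single batch under the makespan objective [5] and, on average over the jobs, offline instances whose speedups are linear up to a cap [6]. Blue, Im and Lindermayr [7] obtain constant competitive ratios for total completion time with few preemptions. We know of no earlier tight bound for recurrent tasks under a per-job budget of resizes.

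Several of our tools are classical: rounding a fractional allocation to a neighbouring integer (see [8], [9]), McNaughton's wrap-around rule [10], Hoeffding's lemma [11], pessimistic estimators [12], and Lindeberg's replacement argument.

## III. Models

### A. Parallel Job Model

The *window* of a job is the interval from its arrival to its deadline. All schedules are piecewise constant.

**Definition 1 (Width and resize).** At each instant of its window, a job has an integer *width* $w\ge1$. It either runs on exactly $w$ cores or is suspended. A *resize* is a change of width.

A completed job counts as suspended. Jobs with no resize are the (preemptive) moldable jobs of [1], [3].

### B. Parallel Task Model

A task $\tau_i$ releases jobs at least $p_i$ time units apart. Each job needs at most $e_i$ units of work within a window of length $p_i$, and $u_i=e_i/p_i$. On $j$ cores at frequency $f$, the job performs $f\gamma_{i,j}$ units of work per unit of time. The sequence $0=\gamma_{i,0}<\gamma_{i,1}\le\dots\le\gamma_{i,m}$ is concave. A task is *sequential* if $\gamma_{i,j}=1$ for all $j\ge1$.

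Let $\gamma_i(\cdot)$ be the piecewise linear interpolation of this sequence, and let $x_i$ be the least $x$ with $\gamma_i(x)\ge u_i$. By [2], a system is feasible at frequency $1$ with unlimited resizing if and only if all $x_i$ exist and

$$\sum_i x_i\le m. \tag{1}$$

Write $x_i=k_i+\theta_i$, with $k_i$ an integer and $0<\theta_i\le1$. When $k_i\ge1$, let
$$s_i=k_i(\gamma_{i,k_i+1}-\gamma_{i,k_i})/\gamma_{i,k_i}\in(0,1].$$
When discussing one task, we drop the index and measure work in units of $\gamma_k/k$. The task then has rate $k$ on $k$ cores and rate $k+s$ on $k+1$ cores, and it needs rate $u=k+s\theta$.

### C. Power/Processor Model

All $m$ cores are active and share one frequency. As in [1], power is a non-decreasing convex function of this frequency. An *online* scheduler knows the tasks but not their future arrivals.

**Definition 2 (Frequency ratio).** The ratio $\rho_r(m)$ is the infimum of the values $f$ such that every system satisfying (1) has a deterministic online scheduler that meets all deadlines on $m$ cores, at constant frequency $f$, with at most $r$ resizes per job.

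The model of [1] requires strictly increasing and strictly sub-linear speedups. This does not change $\rho_r(m)$: adding a small multiple of $\sqrt j$ to $\gamma_{i,j}$ enforces both conditions and alters all rates by a factor arbitrarily close to one.

We will trade frequency for cores as follows. *Scaling by* $\mu\in(0,1]$ means multiplying every $e_i$ by $\mu$. By concavity, the scaled system has $\sum_i x_i\le\mu m$. A schedule for it at frequency $f$ serves the original system at frequency $f/\mu$.

### D. Fluid Schedules

A *fluid schedule* gives each job, at each instant, a width $w$ and a *duty* $y\in[0,1]$. The job has *load* $yw$ and progresses at rate $y\gamma_{i,w}$ at unit frequency.

**Property 1.** *Consider an online fluid schedule with widths at most $L$ and total load at most $M-L$. Suppose that its number of changes per unit of time has a known bound. Then it can be executed online on $M$ cores, with the same widths and an arbitrarily small loss of work per job.*

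*Proof.* At a given instant, sort the jobs by non-increasing width. Lay intervals with lengths equal to their duties end to end on $[0,\infty)$. Let $W(v)$ be the width of the job covering $v$, or zero if there is none.

Fix a slice length $\eta$. At time $t$, let $v$ be the fractional part of $t/\eta$, and run the jobs that cover $v,v+1,v+2,\dots$. Since $W$ is non-increasing, they use
$$\sum_{l\ge0}W(v+l)\le L+\int_0^\infty W\le M$$
cores. Between two changes of the fluid schedule, a job loses at most $\eta$ units of running time. Each window contains boundedly many changes, so a small enough $\eta$ suffices. ∎

## IV. Necessity of a Higher Frequency

In this section, tasks are released periodically from time $0$, and every job needs its full work $e_i$. Schedules may be computed offline and may vary the frequency. We bound the mean frequency $\bar f$ over a hyperperiod, which also bounds $\rho_r(m)$.

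### A. Zero or One Resize

**Definition 3 (One-resize constant).** Let
$$a(s,\theta)=\frac{2s\theta}{1+s-2\theta(1-s)},\qquad 
\rho^*=\sup_{0<s\le1,\ 0<\theta\le1/2}\ \frac{1+s\theta}{1+s\,a(s,\theta)}.$$

We have $0<a(s,\theta)\le\theta$, and the quotient tends to $1$ at the boundary of the rectangle. The supremum is therefore attained at an interior point. Numerically, $\rho^*\approx1.0271$, near $(s,\theta)=(0.287,0.292)$. The only estimates used in our proofs are $38/37\le\rho^*\le3/2$; the first is the value at $(2/7,3/10)$.

**Theorem 1.** *There are systems satisfying (1) on which every deadline-meeting schedule without resizes has $\bar f\ge4-2\sqrt2-O(1/m)$. With one resize per job, the same holds with $\bar f\ge\rho^*-O(1/m)$.*

*Proof.* Take $n$ identical tasks of period $1$, with $\gamma_1=1$ and $\gamma_j=1+s$ for $j\ge2$. Let $u=1+s\theta$, where $\theta=m/n-1$. Then (1) holds, and a suitable $n$ puts $\theta$ within $O(1/m)$ of any chosen value in $(0,1)$.

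All jobs share one window. Measuring time by the fraction of cycles elapsed, we may therefore assume that the frequency is constant. If $z(t)$ is the number of cores running a given job, then $\int_0^1\gamma_{z(t)}\,dt\ge u/\bar f$.

*No resize.* If some job has width $1$, then $u/\bar f\le1$. Otherwise some job runs for at most $(1+\theta)/2$ time units, so $u/\bar f\le(1+s)(1+\theta)/2$. Taking $s=\sqrt2-1$ and $\theta=s+O(1/m)$ gives the first claim.

*One resize.* Let $\theta<1/2$, $a=a(s,\theta)$ and $\zeta=2s/(1+s)\le1$. Define a price $\pi(t)$ equal to $1$ on $[0,a]\cup[1-a,1]$ and to $\zeta$ elsewhere. The definition of $a$ gives $\theta\int\pi=a$. At most $n(1+\theta)$ cores are in use at any time, so some job satisfies
$$\int_0^1\pi(t)\,(z(t)-1)\,dt\le a. \tag{2}$$

Let this job run on at least two cores for time $A$ and be suspended for time $Q$. Suppose that $u/\bar f>1+sa$. Then $1+sA-Q>1+sa$, so $A>a+Q/s$.

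The instants at which its width is at least two form a prefix or a suffix of the window. By symmetry, assume a prefix; it contains $[0,a]$. Split $Q=Q_1+Q_2$, where $Q_1$ is the part inside $[0,a]$. The left side of (2) is at least
$$(a-2Q_1)+\zeta(A-a+Q_1)-Q_2>a+Q_1\Big(\zeta+\frac\zeta s-2\Big)+Q_2\Big(\frac\zeta s-1\Big)\ge a,$$
because $\zeta+\zeta/s=2$ and $\zeta\ge s$. This contradicts (2). Hence $\bar f\ge(1+s\theta)/(1+sa)$, and we choose $(s,\theta)$ within $O(1/m)$ of a maximizer. ∎

### B. Any Finite Number of Resizes

Suppose that the periods are far apart. During a typical short window, the widths of all longer jobs are frozen. The short job cannot offset them, because its own deadline dictates its average width. The total width then fluctuates like a random walk, and both signs of the fluctuation waste capacity.

**Theorem 2.** *For all $m\ge4$ and $r\ge1$, there is a system satisfying (1) on which every deadline-meeting schedule with at most $r$ resizes per job has $\bar f\ge1+1/(80\sqrt m)$.*

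*Proof.* Let $n=2\lfloor(m-1)/3\rfloor$ and $N=20rn+1$. For $1\le i\le n$, task $\tau_i$ has period $p_i=N^{n+1-i}$, utilization $5/4$, and speedups $\gamma_1=1$ and $\gamma_j=3/2$ for $j\ge2$. Thus $x_i=3/2$. Add $m-3n/2\in\{1,2,3\}$ sequential tasks of period $1$ and utilization $1$. Then (1) holds with equality.

Choose a random time $t\in[0,p_1)$ with density $f(t)/(\bar fp_1)$. Let $\bar f_I$ be the mean frequency on a window $I$. The sequential tasks force $\bar f_I\ge1$. Put $Y_I=1-1/\bar f_I\ge0$ and $\varepsilon=1-1/\bar f$. Then
$$Y_I\Pr(I)=\Pr(I)-\frac{|I|}{\bar fp_1},\qquad \sum_I Y_I\Pr(I)=\varepsilon, \tag{3}$$
where the sum runs over the windows of any one task.

A task running on $z(t)$ cores meets its deadline in $I$ only if $\mathbb E[\gamma_z\mid I]\ge u(1-Y_I)$. In particular, each sequential task is suspended with probability at most $\varepsilon$.

For $i\le n$, let $z_i$ be the number of cores running $\tau_i$, and let $v_i$ be the distance from $z_i$ to $\{1,2\}$. Since $\gamma_{z_i}=(1+z_i-v_i)/2$, every window $I$ of $\tau_i$ satisfies
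$$\mathbb E[z_i-v_i\mid I]\ge\tfrac32-\tfrac52Y_I. \tag{4}$$
Let $\sigma_i=-1$ if the current width of $\tau_i$ is $1$, and $\sigma_i=1$ otherwise. Checking the cases $z_i=0$, $z_i=1$ and $z_i\ge2$ gives
$$z_i-v_i\le\tfrac32+\tfrac12\sigma_i\le z_i+2v_i. \tag{5}$$
We set $\Sigma_i=\sigma_1+\dots+\sigma_i$ and estimate $\mathbb E\,\Sigma_n^+$ in two ways.

*Upper estimate.* Let $Z=\sum_{i\le n}(z_i-3/2)$ and $V=\sum_{i\le n}v_i$. As there are only $m$ cores, $Z$ is at most the number of suspended sequential tasks. So $\mathbb EZ^+\le3\varepsilon$. By (3) and (4), $\mathbb EV\le\mathbb EZ+\frac52n\varepsilon$. By (5), $\Sigma_n\le2Z+4V$. Therefore
$$\mathbb E\,\Sigma_n^+\le(10n+18)\varepsilon. \tag{6}$$

*Lower estimate.* Let $X_j$ be a sum of $j$ independent uniform signs, and define
$$\phi_i(y)=\mathbb E(y+X_{n-i})^+,\qquad \psi_i(y)=\tfrac12\big(\phi_i(y+1)-\phi_i(y-1)\big)\in[0,1].$$
For $\sigma=\pm1$ we have $\phi_i(y+\sigma)=\phi_{i-1}(y)+\sigma\psi_i(y)$. Hence
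$$\Sigma_n^+=\phi_0(0)+\sum_{i=1}^n\sigma_i\psi_i(\Sigma_{i-1}).$$

Call a window $I$ of $\tau_i$ *bad* if some $\tau_j$ with $j<i$ is resized in its interior. The bad windows have total length at most
$$\sum_{j<i}r\,\frac{p_1}{p_j}\,p_i\le\frac{rp_1}{N-1}=\frac{p_1}{20n}.$$
We bound the contribution of each window $I$ to $\mathbb E[\sigma_i\psi_i(\Sigma_{i-1})]$.

- If $I$ is not bad, then $\Sigma_{i-1}$ is constant on $I$, since the windows are nested. By (4) and (5), $\mathbb E[\sigma_i\mid I]\ge-5Y_I$. The contribution is at least $-5Y_I\Pr(I)$.
- If $I$ is bad, the contribution is at least $-\Pr(I)$. By (3), this is at least $-Y_I\Pr(I)-|I|/p_1$.

Summing over windows and tasks gives
$$\mathbb E\,\Sigma_n^+\ge\phi_0(0)-5n\varepsilon-\tfrac1{20}. \tag{7}$$

Since $\mathbb EX_n^2=n$ and $\mathbb EX_n^4\le3n^2$, Hölder's inequality yields $\phi_0(0)=\frac12\mathbb E|X_n|\ge\frac12\sqrt{n/3}$. As $n\ge2$, (6) and (7) give
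$$\frac{\sqrt n}4\le\frac12\sqrt{\frac n3}-\frac1{20}\le(15n+18)\varepsilon\le24n\varepsilon.$$
Finally, $n\le2m/3$, so $\bar f-1\ge\varepsilon\ge1/(96\sqrt n)\ge1/(80\sqrt m)$. ∎

## V. Scheduling with a Budget of Resizes

We first treat moldable jobs. For $r\ge1$, we then construct randomized execution plans for a single task whose *expected* load never exceeds $x_i$. Finally, we give a deterministic online algorithm that combines these plans, and prove that it meets every deadline.

### A. Moldable Jobs

**Theorem 3.** *For $m>6$, $\rho_0(m)\le(4-2\sqrt2)/(1-6/m)$.*

*Proof.* Scale the system by $1-6/m$, so that $\sum_i x_i\le m-6$. We give each task a constant width, a load of at most $x_i$, and a rate of at least $u_i/(4-2\sqrt2)$.

A task with $k=0$ receives width $1$ and duty $\theta$. A task with $k\ge6$ receives $k$ dedicated cores, which suffices because $u/k\le7/6<4-2\sqrt2$.

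For the other tasks, let $c=\sqrt{s\theta}$ and $c_k=\sqrt{k(k+1)}-k$. If $c\le c_k$, use width $k$ and duty $1$. The ratio of $u$ to the rate obtained is at most $1+c_k^2/k$. If $c>c_k$, use width $k+1$ and duty $(k+\theta)/(k+1)$. The ratio is then
$$\frac{(k+1)(k+s\theta)}{(k+s)(k+\theta)}\le\frac{(k+1)(k+c^2)}{(k+c)^2}\le1+\frac{c_k^2}k,$$
since the middle expression is non-increasing in $c\in[0,1]$. In both cases,
$$1+c_k^2/k=1+(\sqrt{k+1}-\sqrt k)^2\le4-2\sqrt2.$$
Apply Property 1 with $L=6$ to the tasks without dedicated cores. ∎

### B. Plans and Menus

A *plan* is a pair of step functions on the normalized window $[0,1)$: a width $w(t)$ and a duty $y(t)$. Its *rate* is $\int_0^1y\gamma_w\,dt$. We ignore values at isolated instants.

**Definition 4 (Menu).** An $(r,R,B)$-*menu* for a task with $k\ge1$ is a probability distribution on plans with a bounded number of steps such that:

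1. each plan uses only widths $k$ and $k+1$, with at most $r$ resizes;
2. each plan has rate at least $u/R$;
3. at each instant, the expected load is at most $k+\theta$;
4. all loads lie in one interval of length $B$.

**Property 2.** *Every task with $k\ge1$ has a $(2,1,1)$-menu.*

*Proof.* View $[0,1)$ as a circle. Use duty $1$ throughout, with width $k+1$ on a uniformly random arc of length $\theta$ and width $k$ elsewhere. ∎

With one resize, the wide phase must touch an end of the window. To use the middle of the window as well, we let some jobs begin their wide phase suspended. They lend their cores to other jobs and catch up later.

**Property 3.** *Every task with $k\ge1$ has a $(1,\rho^*,37)$-menu.*

*Proof.* If $k\ge37$, the constant plan with width $k$ and duty $1$ suffices, because $\rho^*\ge38/37$. Otherwise all loads lie in $[0,37]$, so the fourth condition holds.

*Construction.* Put $(c,\delta)=(1,\theta)$ if $\theta\le\frac12$, and $(c,\delta)=(2,\theta-\frac12)$ otherwise. Let $K=c(k+1)$ and $b=c(k+s)/s\ge K$. Define an integer $h\ge1$ and reals $\omega\in[0,1)$ and $a>0$ by
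$$\frac1{2\delta}=\sum_{l=0}^{h-1}K^l+\omega K^h,\qquad \frac1{2a}=\sum_{l=0}^{h-1}b^l+\omega b^h. \tag{8}$$
Let $q_0=\omega a$ and $q_{l+1}=a+bq_l$. Then $q_0<a\le q_1\le\dots\le q_h=\frac12$.

Each plan labels every $d\in[0,\frac12)$ as *off* (width $k+1$, duty $0$), *wide* (width $k+1$, duty $1$) or *base*.

- Plan $*$ has probability $2\delta\omega K^h$. It is wide on $[0,a)$.
- Plan $0$ has probability $2\delta K^{h-1}$. On $[0,a)$ it has width $k+1$ and duty $1-\omega$, which we count as off with weight $\omega$ and wide with weight $1-\omega$. It is wide on $[a,q_1)$.
- Plan $l$, for $1\le l<h$, has probability $2\delta K^{h-1-l}$. It is off on $[0,q_l)$ and wide on $[q_l,q_{l+1})$.

All remaining points are base and have duty $1$. By (8), the probabilities sum to one. In every plan, if $q$ is the total off length, the base part starts at $a+bq$.

The labels are placed on the window as follows. If $c=1$, the first half uses the label of $d=t$, the second half is base, and base means width $k$. If $c=2$, time $t$ uses the label of $d=|t-\frac12|$, and base means width $k$ in the first half and $k+1$ in the second. In both cases there is at most one resize. Finally, we reverse time with probability $\frac12$.

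*Load.* Let $P_w$ and $P_o$ be the expected weights of the labels wide and off at a point $d$. We claim that
$$P_w=2\delta+(K-1)P_o.$$
If $d\ge a$ and $q_l\le d<q_{l+1}$, then $P_w=2\delta K^{h-1-l}$ and $P_o=2\delta\sum_{0\le j<h-1-l}K^j$, as required. If $d<a$, the values given by these formulas for $l=0$ increase by $2\delta\omega(K^h-K^{h-1})$ and $2\delta\omega K^{h-1}$ respectively. This preserves the identity. The expected load at every instant is therefore
$$k+\tfrac{c-1}2+\tfrac12\big(P_w-(K-1)P_o\big)=k+\theta.$$

*Rate.* A plan with off length $q$ has rate
$$k(1-q)+s(a+bq-q)=k+sa\qquad(c=1),$$
$$(k+s)(1-2q)-s(\tfrac12-a-bq)=k+\tfrac s2+sa\qquad(c=2).$$
Since $a\le\delta$, it remains in both cases to prove
$$\frac{k+s\delta}{k+sa}\le\rho^*. \tag{9}$$

Let $\zeta=K/b=s(k+1)/(k+s)\in[s,1]$, which does not depend on $c$. Cut $[0,\infty)$ into consecutive blocks of lengths $1,K,K^2,\dots$, numbered from zero, and let $l(y)$ be the number of the block containing $y$. Then (8) says that
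$$\frac1{2a}=\int_0^{1/(2\delta)}\zeta^{-l(y)}\,dy.$$
For fixed $\zeta$ and $\delta$, enlarging $K$ can only enlarge $a$. It thus suffices to prove (9) for $c=1$.

If $k=h=1$, then $a=a(s,\delta)$, and (9) follows from Definition 3. In all other cases we show that $\Delta=s(\delta-a)$ is at most $k/37$, which implies (9). Note that (8) gives $a\ge\zeta^h\delta$, so $\Delta\le s(1-\zeta^h)\delta$.

- *Case $k\ge2$, $h=1$.* Put $v=1-2\delta$ and $y=\sqrt{(1-s)(1-v)}$. We have $a=\delta\zeta/(v+\zeta-v\zeta)\ge\delta s/(v+s-vs)$. By the Cauchy–Schwarz inequality, $\sqrt{sv}\le1-y$. Hence
$$\Delta\le\frac{sv\,y^2}{2(1-y^2)}\le\frac{y^2(1-y)}{2(1+y)}\le\frac{y^{3/2}(1-y)}4<\frac1{20}.$$
- *Case $k\ge2$, $h=2$.* Here $\delta\le1/8$, so $\Delta\le s(1-s^2)/8<1/20$.
- *Case $k\ge2$, $h\ge3$.* Here $\Delta\le\delta\le1/26$.
- *Case $k=1$, $h=2$.* Here $s=1/(b-1)$, and
$$(3+4\omega)(1+b+b^2\omega)=(3b+2)\big(1+(b+2)\omega\big)+(2b\omega-1)^2.$$
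Therefore
$$\Delta=\frac{(b-2)\big(1+(b+2)\omega\big)}{2(b-1)(3+4\omega)(1+b+b^2\omega)}\le\frac{b-2}{2(b-1)(3b+2)}<\frac1{37},$$
where the last step uses $6b^2-39b+70>0$.
- *Case $k=1$, $h=3$.* Here $\delta\le1/14$ and $s=\zeta/(2-\zeta)$. Since $11\zeta-8\zeta^4<6$ on $[0,1]$, we get $s(1-\zeta^3)\le3/8$. So $\Delta\le3/112<1/37$.
- *Case $k=1$, $h\ge4$.* If $h=4$, then $\Delta\le s(1-s^4)/30<1/50$. If $h\ge5$, then $\Delta\le\delta\le1/62$. ∎

### C. An Example

Let $k=1$, $s=2/7$ and $\theta=3/10$, so that $u=38/35$. Then (8) gives $h=1$, $\omega=1/3$ and $a=1/5$.

With probability $2/5$, a job runs on two cores until time $1/5$. With probability $3/5$, it keeps width two until time $1/2$, but has duty $2/3$ until time $1/5$. In both cases it then continues on one core, and its rate is $37/35$. After the random time reversal, the expected load is $13/10$ at every instant.

### D. Algorithm Description

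Independent random choices from the menus would sometimes overload the platform. We instead choose plans greedily, which keeps the overload small on average over every sufficiently long interval. Tasks with longer periods absorb this overload by lowering their duties, which requires no resize.

Assume that every task with $k_i\ge1$ has an $(r,R,B)$-menu.

**Preparation.** A task with $k_i=0$ receives width $1$ and duty $x_i$. A task with $k_i\ge\sqrt m$ receives $k_i$ dedicated cores. Number the remaining tasks $\tau_1,\dots,\tau_n$ so that $p_1\ge\dots\ge p_n$. Each has $x_i>1$, so $n<m$.

For each integer $g\ge0$ with $2^g<n$, form the group $G_g=\{i\le n:2^g<i\le2^{g+1}\}$. Let $T_g$ be its largest period, and set
$$D_g=B(2^gm)^{1/4},\qquad\lambda_g=\frac{4D_g}{B^22^g}.$$
*Batch* $(g,l)$ consists of the jobs of $G_g$ that arrive in $[lT_g,(l+1)T_g)$. Their windows lie in $H_{g,l}=[lT_g,(l+2)T_g)$.

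For a job $J$ of $\tau_i$, let $\xi_J(t)$ be its planned load minus $x_i$ on its window, and zero elsewhere. Let $S_{g,l}(t)$ be the sum of $\xi_J(t)$ over the jobs of the batch planned so far. Let $N_{g,l}(t)\le2^g$ be the number of their windows that contain $t$.

**Algorithm 1.**

1. When a job of $\tau_1$ arrives, give it any plan from its menu.
2. When a job of batch $(g,l)$ arrives, give it a plan from its menu that does not increase
$$\Phi_{g,l}=\int_{H_{g,l}}\exp\Big(\lambda_gS_{g,l}(t)-\tfrac18\lambda_g^2B^2N_{g,l}(t)\Big)\,dt.$$
3. At time $t$, compute for each group
$$O_g(t)=\sum_l\big(S_{g,l}(t)-D_g\big)^+,\qquad\beta_g(t)=\min\{1,\,O_g(t)/2^g\}.$$
Multiply the planned duty of $\tau_i$ by $\prod_{g:\,2^g\ge i}(1-\beta_g(t))$.
4. Execute the resulting fluid schedule using Property 1.

A job that finishes early stays in these sums until its deadline. Step 2 is a finite search for both of our menus: the menu of Property 3 is finite, and for Property 2 the potential is piecewise linear in the position of the arc.

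### E. Proof of Correctness

Let $\varepsilon=B/\sqrt m$. We will use the bound
$$\sum_g2^{g/4}\le\frac{m^{1/4}}{1-2^{-1/4}}<6.3\,m^{1/4}. \tag{10}$$

**Property 4.** *Step 2 is always possible. Moreover, for every arrival sequence and every window $I$ of a task $\tau_i$ with $i\le n$,*
$$\frac1{|I|}\int_I\ \sum_{g:\,2^g\ge i}\beta_g(t)\,dt\le0.86\,\varepsilon.$$

*Proof.* Fix a batch and omit its indices. Hoeffding's lemma states that a random variable $\xi$ with non-positive mean and values in an interval of length $B$ satisfies $\mathbb E\,\mathrm e^{\lambda\xi}\le\mathrm e^{\lambda^2B^2/8}$ for $\lambda\ge0$. So a random plan from the menu does not increase $\Phi$ in expectation, and a suitable plan exists.

Initially $\Phi=2T$. Once the batch is complete, we thus have
$$\int_H\mathrm e^{\lambda S}\le2T\exp(\lambda^2B^22^g/8).$$
Using $y^+\le\mathrm e^{\lambda y-1}/\lambda$, and then $\mathrm e^{-y}\le1/(\mathrm ey)$ for $y>0$, we obtain
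$$\int_H(S-D)^+\le\frac{2T}{\mathrm e\lambda}\exp\Big(-\frac{2D^2}{B^22^g}\Big)\le\frac{TB^44^g}{4\mathrm e^2D^3}.$$

If $2^g\ge i$, then $|I|=p_i\ge T_g$. Hence $I$ meets at most $|I|/T_g+3\le4|I|/T_g$ of the intervals $H_{g,l}$. It follows that
$$\frac1{|I|}\int_I\beta_g\le\frac{B^42^g}{\mathrm e^2D_g^3}=\frac{B\,2^{g/4}}{\mathrm e^2m^{3/4}}.$$
Summing over $g$ with (10) proves the claim. ∎

**Property 5.** *After step 3, the total load of $\tau_1,\dots,\tau_n$ is at all times at most $\sum_{i\le n}x_i+1+12.6\,B\sqrt m$.*

*Proof.* Fix an instant. Let $\ell_i$ be the planned load of $\tau_i$, taken to be zero outside its windows. Define
$$\Lambda_0=\ell_1,\qquad\Lambda_{g+1}=(1-\beta_g)\Lambda_g+\sum_{i\in G_g}\ell_i.$$
The last of these values is the total load after step 3. We prove by induction that
$$\Lambda_g\le C_g,\qquad\text{where }C_g=1+\sum_{i\le\min(2^g,n)}x_i+2\sum_{g'<g}D_{g'}.$$

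We always have $\ell_i\le x_i+1$, which settles $g=0$. At most two batches of a group are present at one instant, so
$$\sum_{i\in G_g}(\ell_i-x_i)\le\min\{2^g,\ 2D_g+O_g\}\le2D_g+2^g\beta_g.$$
Also $C_g\ge2^g$, because $2^g<n$ and each $x_i>1$. Hence
$$(1-\beta_g)\Lambda_g\le(1-\beta_g)C_g\le C_g-2^g\beta_g.$$
Adding these two inequalities gives $\Lambda_{g+1}\le C_{g+1}$. The claim now follows from (10). ∎

**Theorem 4.** *Let $1\le R\le3/2$ and $B\ge1$. Suppose that every possible task with $k\ge1$ has an $(r,R,B)$-menu. Then, for $m>(17B)^2$,*
$$\rho_r(m)\le\frac R{1-17B/\sqrt m}.$$

*Proof.* Scale the system by $1-14\varepsilon$, so that $\sum_i x_i\le m-14B\sqrt m$. Run Algorithm 1 on the scaled system. It uses only past arrivals, and it resizes a job only as its plan prescribes.

Tasks without dedicated cores have widths at most $L=\sqrt m+1$. Since
$$1+12.6B\sqrt m+L\le14B\sqrt m,$$
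Property 5 gives the load condition of Property 1 on the non-dedicated cores. The fluid schedule changes only at arrivals, deadlines and steps of plans. Its number of changes per unit of time is therefore bounded.

Now consider the rates at unit frequency. A task with $k_i=0$ has rate $u_i$. A task with dedicated cores has rate at least $u_ik_i/(k_i+1)\ge u_i(1-\varepsilon)$. Any other task has $\gamma_{i,k_i+1}\le2u_i$, and step 3 lowers its duty by at most $\sum_{g:\,2^g\ge i}\beta_g$. By Property 4, each of its jobs has rate at least
$$u_i/R-1.72\,\varepsilon u_i\ge(1-2.58\,\varepsilon)\,u_i/R.$$

With short enough slices in Property 1, every job therefore receives at least $(1-3\varepsilon)e_i/R$ units of work. Undoing the scaling, all deadlines are met at frequency
$$\frac R{(1-3\varepsilon)(1-14\varepsilon)}\le\frac R{1-17\varepsilon}.\qquad∎$$

## VI. Results & Discussion

**Theorem 5.** *As $m\to\infty$,*
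$$\rho_0(m)=4-2\sqrt2+O(1/m),\qquad\rho_1(m)=\rho^*+O(1/\sqrt m).$$
*For all $r\ge2$ and $m>289$,*
$$1+\frac1{80\sqrt m}\le\rho_r(m)\le\frac1{1-17/\sqrt m}.$$

*Proof.* The lower bounds are Theorems 1 and 2. The upper bounds follow from Theorem 3, and from Theorem 4 with Properties 2 and 3. ∎

Suppose that power is proportional to $f^\alpha$, with $\alpha\ge1$. Jensen's inequality turns our lower bounds on mean frequency into lower bounds on energy. For periodic releases on $m$ active cores, the worst-case energy ratio therefore obeys the bounds of Theorem 5 raised to the power $\alpha$, with or without dynamic frequency scaling.

Dynamic scaling can nevertheless help on individual systems. Thus the optimality of a constant frequency, proved in [1], depends on unlimited resizing.

**Property 6.** *Let $m=10$ and let the power be $f^3$. For every $r\ge1$, there is a periodic system for which a schedule with two frequencies and one resize per job uses less energy than any constant-frequency schedule with at most $r$ resizes per job.*

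*Proof.* Take 17 sequential tasks of period $1$ and utilization $1/2$. Add one task of period $17r$ and utilization $5/4$, with $\gamma_1=1$ and $\gamma_j=3/2$ for $j\ge2$. Release all tasks at time $0$.

Run the long job on two cores for $8r$ time units at frequency $17/16$, and then on one core for $9r$ time units at frequency $17/18$. It receives $85r/4$ units of work, as required. In each unit slot, the other cores provide exactly $17/2$ cycles, which McNaughton's rule distributes among the short jobs. The mean power is $\frac12\big((17/16)^2+(17/18)^2\big)<1.011$.

Now consider a constant frequency $f\le1.01$. In a unit slot without a resize, the long job receives at most $\max\{f,\frac34(10f-8.5)\}\le1.2$ units of work. In each of the at most $r$ other slots, it receives less than $1.6$. Its total is at most $20.8r<85r/4$. So a feasible constant frequency exceeds $1.01$, and its power exceeds $1.03$. ∎

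## VII. Conclusions

We have determined the asymptotic worst-case frequency cost of every per-job budget of resizes, for implicit-deadline sporadic Gang tasks with concave speedups and free preemption. On large platforms, the cost is about 17% with no resize and about 2.7% with one. With two resizes it vanishes at rate $1/\sqrt m$, and no finite budget improves this rate.

The constants in Theorem 4 are not optimized, and its bounds improve on Theorem 3 only for very large $m$. Our schedulers may also preempt often, and Theorem 2 uses widely separated periods. Natural next steps are to find the exact ratios for small $m$, to express the cost in terms of the spread of the periods, and to account for preemption overheads.
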